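\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\ii}{\boldsymbol{i}}
\newcommand{\jj}{\boldsymbol{j}}
\newcommand{\kk}{\boldsymbol{k}}
\newcommand{\eps}{\varepsilon}

\title{Minimum Width for Universal Approximation by Hypercomplex-Valued Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural networks on a non-degenerate hypercomplex algebra are universal approximators if their hidden layer may be arbitrarily wide. This paper asks how few neurons per layer suffice if the depth is arbitrary instead, and whether the answer depends on the algebra. We consider the split ReLU activation function and $L^p$ approximation on compact sets. With $N$ inputs and $m$ outputs, not both equal to one, the minimum width is $\max\{N,m\}$ on every non-degenerate hypercomplex algebra. With one input and one output, the multiplication matters. Among alternative algebras, which include all associative ones, a single neuron per layer is universal except on the real numbers, complex numbers, quaternions, and octonions with an orthogonal basis. These need exactly two neurons. A single neuron also suffices on the hyperbolic quaternions and on every Cayley--Dickson algebra beyond the octonions.
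\end{abstract}

\section{Introduction}

The classical universal approximation theorems concern multilayer perceptron (MLP) networks with one hidden layer of unrestricted size \cite{Cybenko,Leshno}. A more recent line of work bounds the size of the layers and lets their number grow. Lu et al.\ \cite{Lu}, Hanin and Sellke \cite{Hanin}, and Kidger and Lyons \cite{Kidger} showed that a width close to the sum of the input and output dimensions is enough. Exact values for $L^p$ approximation were found by Park et al.\ \cite{Park} and Cai \cite{Cai}. For ReLU networks from a compact subset of $\R^N$ to $\R^m$, Kim, Min, and Park proved that the minimum width is $\max\{N,m,2\}$ \cite{Kim}.

For hypercomplex-valued networks, the theory deals mostly with wide layers. Arena et al.\ treated the quaternions \cite{Arena}, Buchholz and Sommer treated Clifford algebras \cite{Buchholz}, and Voigtlaender characterized the universal complex activation functions \cite{Voigtlaender}. Valle, Vital, and Vieira unified the results on split activation functions by introducing algebras that are \emph{non-degenerate} with respect to a basis \cite{Valle}. The closest work on narrow networks is by Geuchen, Jahn, and Matt \cite{Geuchen}. It concerns uniform approximation by complex-valued networks and gives the sufficient width $N+m+1$ for the split ReLU.

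The proof in \cite{Valle} uses only one of the $n$ components of each neuron and switches off the others with large biases. It therefore cannot distinguish one non-degenerate algebra from another. This suggests a question: \emph{can a network use all $n$ components of every neuron, and does the answer depend on the multiplication or on the basis?} The extreme case is a chain of single neurons $x\mapsto\mathtt{ReLU}(wx+b)$. Such a chain has no component to spare, and each weight has $n$ real parameters instead of $n^2$.

We show that the minimum width for $L^p$ approximation of functions from $\HH^N$ to $\HH^m$ is $\max\{N,m\}$ on every non-degenerate hypercomplex algebra $\HH$, provided $\max\{N,m\}\ge2$. For $N=m=1$ and $\HH$ alternative, we prove that
\[
w_{\min}=\begin{cases}
2,&\text{if $\HH$ is a normed division algebra and the basis is orthogonal},\\
1,&\text{otherwise}.
\end{cases}
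\]
Thus, the constant $2$ in the formula of \cite{Kim} persists for the complex numbers, quaternions, and octonions. It disappears for the hyperbolic numbers and tessarines, and even for the complex numbers with a skew basis.

We borrow two ideas. The division of a narrow network into an encoder and a decoder is due to Park et al.\ \cite{Park}. The use of projections onto half-spaces as building blocks is taken from \cite{Kim}. There, the half-space and the direction of projection can be chosen independently, and the construction relies on nearly tangent directions. Hypercomplex weights tie the direction to the half-space, so we need different encoders and a different decoder. The lower bound also needs a different argument, because the monotonicity of real networks of width one is not available.

Section~\ref{sec:tools} describes the operations that a narrow network can perform. Section~\ref{sec:main} contains the main theorem, and Section~\ref{sec:examples} applies it to familiar algebras. Concluding remarks follow in Section~\ref{sec:conclusion}. Appendix~\ref{sec:literature} states related results from the literature.

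\section{Narrow Networks on Non-Degenerate Algebras}\label{sec:tools}

Following \cite{Valle}, a \emph{hypercomplex algebra} $\HH$ is a finite-dimensional real algebra, not necessarily associative, with a two-sided identity. We fix a basis $\mathcal E=\{e_0,\ldots,e_{n-1}\}$ with component projections $\pi_0,\ldots,\pi_{n-1}$, and we write $L_wx=wx$ and $t_+=\max\{t,0\}$.

\begin{definition}[Non-Degenerate Algebra \cite{Valle}]
The algebra $\HH$ is non-degenerate with respect to $\mathcal E$ if all the bilinear forms $(w,x)\mapsto\pi_k(wx)$ are non-degenerate.
\end{definition}

We assume non-degeneracy throughout Sections~\ref{sec:tools} and~\ref{sec:main}. A \emph{weight map} between powers of $\HH$ is a map $W$ of the form $(Wx)_i=\sum_jw_{ij}x_j$ with $w_{ij}\in\HH$. The split ReLU is $\rho(x)=\sum_k(\pi_kx)_+e_k$, and it acts on $\HH^M$ entry by entry.

\begin{definition}[Network of Width $M$]
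A network of width $M$ is a map
\[
\NN=A_r\circ\rho\circ A_{r-1}\circ\cdots\circ\rho\circ A_0:\HH^N\to\HH^m,\qquad r\ge1,
\]
where each $A_i$ is a weight map followed by a translation, and all the intermediate spaces are $\HH^M$.
\end{definition}

\subsection{Attainable Maps and Folds}

Fix $M$, and let $X=\HH^M$ and $d=nM$. Concatenating $M$ copies of $\mathcal E$ gives a real basis $e_0,\ldots,e_{d-1}$ of $X$, with projections $\pi_k$ and Euclidean norm $|\cdot|$. Non-degeneracy has the following consequence \cite[Lemma 1]{Valle}:
\begin{equation}\label{eq:riesz}
\text{for every $k$ and every $\lambda\in X^*$, there is a weight map $W:X\to X$ with $\pi_kW=\lambda$.}
\end{equation}

A map from a compact set $K\subset X$ to $X$ is \emph{attainable} if it is a uniform limit of networks of width $M$. A map defined on $X$ is attainable if its restrictions to compact sets are. Let $G$ be the set of invertible linear maps $g:X\to X$ such that both $g$ and $g^{-1}$ are attainable.

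\begin{definition}[Admissible Pair and Fold]
A pair $(\lambda,v)\in X^*\times X$ is admissible if it equals $(\pi_kg,g^{-1}e_k)$ for some $k$ and some $g\in G$. Its fold with threshold $c\in\R$ is the map
\[
z\mapsto z-(\lambda(z)-c)_+\,v .
\]
\end{definition}

Since $\lambda(v)=1$, a fold fixes the half-space $\lambda\le c$ and projects all other points onto its boundary along $v$.

\begin{lemma}[Basic Operations]\label{lem:basic}
\leavevmode
\begin{enumerate}
\item[(a)] Weight maps, translations, folds, and compositions of attainable maps are attainable.
\item[(b)] $G$ is a closed subgroup of $GL(X)$. It contains the nonzero scalars, and its Lie algebra $\mathfrak g$ contains all weight maps.
\item[(c)] If $(\lambda,v)$ is admissible, there is a smooth function $\lambda'\mapsto v'$ on a neighborhood of $\lambda$, with value $v$ at $\lambda$, such that every pair $(\lambda',v')$ is admissible.
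\end{enumerate}
\end{lemma}

\begin{proof}
The identity $I$ is a weight map. On a compact set, $\rho(z+b)-b=z$ if all components of $b$ are large. Thus, weight maps and translations are attainable, and two networks can be joined by one extra layer. To attain a composition, approximate the outer map by a network first, and then use the Lipschitz continuity of that network. If all components of $b$ are large except the $k$th, the map $z\mapsto b-\rho(b-z)$ is a fold of $(\pi_k,e_k)$. Conjugating by $g\in G$ gives the other folds.

Part (b) follows from (a) and $e^W=\lim_j(I+W/j)^j$. For (c), use \eqref{eq:riesz} to choose a linear space of weight maps on which $W\mapsto\pi_kW$ is bijective. On that space, $W\mapsto\pi_ke^Wg$ is a local diffeomorphism at $0$, and we take $v'=g^{-1}e^{-W}e_k$.
\end{proof}

We will prove universality under either of the following conditions.
\begin{enumerate}
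\item[(A)] There are admissible pairs $(\lambda,v)$ and $(\lambda,v')$ with $v\neq v'$.
\item[(B)] There are complementary linear projections $P$ and $Q=I-P$ of $X$, with $P+tQ\in G$ for all $t\ne0$, and an admissible pair $(\lambda,v)$ with $0<\lambda(Qv)<1$.
\end{enumerate}
Each condition implies $d\ge2$.

\begin{remark}\label{rem:row}
Condition (A) holds if some $Y\in\mathfrak g$ satisfies $\pi_kY=0$ and $Ye_k\neq0$, because the pairs $(\pi_k,e^{-tY}e_k)$ are then admissible. In particular, (A) holds whenever $M\geq2$: take $k=0$ and $Y(x_1,\ldots,x_M)=(0,x_1,0,\ldots,0)$.
\end{remark}

\subsection{Merging Two Components into One}

A fold flattens everything that it moves. The main task is to arrange folds so that the flattened data still determine the input approximately, outside a set of small measure.

\begin{definition}[Mergeable Pair]\label{def:merge}
An ordered pair $(\alpha,\beta)$ of linearly independent functionals is mergeable if the following holds. For every finite Borel measure $\mu$ on a compact set $K\subset X$ and every $\eps>0$, there are an attainable $\Phi:K\to X$ and a Borel set $K'\subset K$, with $\mu(K\setminus K')<\eps$, such that
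\begin{enumerate}
\item[(i)] $\alpha\circ\Phi$ is an affine function of $\beta\circ\Phi$;
\item[(ii)] if $z,z'\in K'$ and $\beta(\Phi z)=\beta(\Phi z')$, then $|(\Phi z-z)-(\Phi z'-z')|<\eps$.
\end{enumerate}
\end{definition}

In the next two proofs, we write $x=\alpha(z)$ and $y=\beta(z)$, and we regard $x$ as the vertical coordinate.

\begin{lemma}[Merging with Two Directions]\label{lem:two}
If $(\alpha,v^+)$ and $(\alpha,v^-)$ are admissible and $\beta(v^+)\ne\beta(v^-)$, then $(\alpha,\beta)$ is mergeable.
\end{lemma}

\begin{proof}
Write $v^\pm=a\pm u$, so that $\alpha(a)=1$ and $\alpha(u)=0$. We will make $\alpha\circ\Phi$ constant, so we may replace $\beta$ by $c_1\beta+c_2\alpha$ with $c_1\ne0$. Thus, assume $\beta(a)=0$ and $\beta(u)=1$. After a translation, $0\le x\le T$ on $K$ for some $T>0$.

For $s>0$ and $\theta\in\R$, let
\[
\phi(y)=\sin\frac{y-\theta}{s},\qquad
V(z)=-a+\phi(y)u=-\frac{1-\phi(y)}2\,v^+-\frac{1+\phi(y)}2\,v^- .
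\]
Let $\Phi(z)$ be the point reached from $z$ by following the vector field $V$ for time $x$. Then $\Phi(z)=z-xa+(y^*-y)u$, where $y^*=\beta(\Phi z)$. In particular, $\alpha\circ\Phi=0$, which gives (i).

\emph{The map $\Phi$ is attainable.} Fix $R>\max_K|\beta|+2T$. Take a small $\eta>0$ and an integer $J$ with $\tau=T/J\le\eta s^2$. The constants in the $O$-terms below do not depend on $\eta$, $J$, or $z\in K$. Define
\[
h_j(y)=T-j\tau+\eta(R^2-y^2),\qquad h_{j+1/2}(y)=h_j(y)-\tau\,\frac{1-\phi(y)}2 .
\]
These functions are concave. On $[-R,R]$, their slopes are $O(\eta)$ and $h_0\ge h_{1/2}\ge h_1\ge\cdots\ge h_J\ge0$. The set $K$ lies below the graph of $h_0$.

We perform one stage for each $h=h_{1/2},h_1,\ldots,h_J$. Choose finitely many tangent lines $x=qy+c$ of $h$, at points of $[-R,R]$, whose minimum is at most $h+\tau^2$ on that interval. For each line, apply the fold with functional $\alpha-qβ$ and threshold $c$. By Lemma~\ref{lem:basic}(c), its direction can be taken to be $v^++O(\eta)$ in the half-integer stages and $v^-+O(\eta)$ in the integer stages.

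For small $\eta$, each motion decreases $x$ and satisfies $|\Delta y|\le2|\Delta x|$. A moving point lies on or above a tangent line, so $x\ge0$ as long as $|y|\le R$. Hence, $y$ never leaves $[-R,R]$. Each motion also decreases all the functionals $\alpha-q\beta$ in use. Therefore, every point satisfies $x\le h(y)+\tau^2$ after the stage of $h$. A point that has ever moved also satisfies $x\ge h(y)$, because its last motion ended on a tangent line of $h$ or of an earlier graph.

It follows that a point moves by $O(\tau)$ in the stage in which it first moves. In each later stage, from a graph $h$ to the next graph $h'$, it descends by $h(y)-h'(y)+O(\eta\tau)$. Thus, the two stages from $h_j$ to $h_{j+1}$ displace it by $\tau V+O(\eta\tau)$, with $V$ evaluated at its current position. A point $z\in K$ starts to move at an index $j$ with $(J-j)\tau=\alpha(z)+O(\eta)$, and $\alpha(z)=O(\eta)$ if it never moves. This is a perturbed Euler scheme for the Lipschitz field $V$. By the discrete Gronwall inequality, it ends at $\Phi(z)+O(\eta)$.

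\emph{Property (ii).} The flow cannot cross a zero of $\phi$, so $|y^*-y|\le\pi s$. Away from these zeros, the function $\Lambda(y)=\log|\tan((y-\theta)/(2s))|$ satisfies $\Lambda'\phi=1/s$, and hence
\[
\Lambda(y^*)=\Lambda(y)+x/s .
\]
Let $K'=\{z\in K:|\Lambda(y)|\le s^{-1/2}\}$. If $\theta$ is uniform on $[0,2\pi s]$, the probability that a given $z$ lies outside $K'$ does not depend on $z$ and tends to $0$ with $s$. By Fubini's theorem, for every small $s$ some $\theta$ gives $\mu(K\setminus K')<\eps$. If $z,z'\in K'$ have the same $y^*$, then $|x-x'|\le2\sqrt s$ and $|y-y'|\le2\pi s$. Their displacements differ by $(x'-x)a+(y'-y)u$, which proves (ii) for small $s$.
\end{proof}

For the hyperbolic numbers, the weights supply only one direction for each half-space. The next construction uses instead the way this direction degenerates near a zero divisor. It records the horizontal position of a point as the place where one digit stops occurring in the expansion of its height.

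\begin{lemma}[Merging with One Direction]\label{lem:one}
Let $\alpha(a)=\beta(u)=1$, $\alpha(u)=\beta(a)=0$, and $0<\gamma<1$. Suppose that
\[
\big(\alpha-q\beta,\ (1-\gamma)a-\gamma u/q\big)
\]
is admissible for every $q>0$. Then both $(\alpha,\beta)$ and $(\beta,\alpha)$ are mergeable.
\end{lemma}

\begin{proof}
All displacements lie in the span of $a$ and $u$, so we work in the $(x,y)$-plane. For every line $x=\ell(y)$ of slope $q>0$, we have a \emph{fold along $\ell$}. It fixes the points on or below the line. A point with $\delta=x-\ell(y)>0$ is sent to
\begin{equation}\label{eq:plane}
\big(\gamma x+(1-\gamma)\ell(y),\ y+\gamma\delta/q\big).
\end{equation}
The hypothesis is preserved if $\alpha$ and $\beta$ are multiplied by positive constants and $a$ and $u$ are divided by them. After this and a translation, $0\le x\le1/2$ and $1\le y\le2$ on $K$. We also shift $x$ by a number $\theta\in[0,1/2)$, to be chosen later.

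\emph{Step 1: the front.} After any sequence of these folds, call the graph of the minimum of the lines used so far the \emph{front}. It is strictly increasing. Folds decrease $x$ and increase $y$, so all points lie on or below the front, and a point that has moved stays on the front from then on. Two distinct points with the same image under a fold lie on a line of negative slope, so they cannot both lie on the front. Hence, \emph{distinct points on the front remain distinct under all later folds.}

\emph{Step 2: the sequence of folds.} Fix an integer $D\ge2$ such that
\[
\gamma':=\gamma+(1-\gamma)/D\le1-1/D .
\]
Let $0<s<1$, $J=\lceil10/s\rceil$, and $\kappa=\lceil s^{-1/2}\rceil$. For a word $\omega=d_1\cdots d_j$ with $0\le j\le J$ and digits in $\{0,\ldots,D-1\}$, put
\[
x_\omega=\sum_{i\le j}d_iD^{-i},\qquad y_\omega=\frac sD\sum_{i\le j}d_i,\qquad
S_\omega=\{(x_\omega+rD^{-j},\,y_\omega+rs):0\le r<1\}.
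\]
Let $\ell_\omega$ be the line containing the segment $S_\omega$. The segment of a child $\omega d$ starts at the point of $S_\omega$ with parameter $r=d/D$, and its slope is $D$ times smaller. For a word of length $J$, let $\ell^*_\omega$ be the line through $(x_\omega,y_\omega)$ with a slope $q^*\in(0,D^{-J}/s)$, to be chosen later.

To \emph{process} $\omega$, first fold along $\ell_\omega$. Then, if $j<J$, process the children $\omega d$ in the order $d=D-1,\ldots,0$. If $j=J$, fold along $\ell_\omega^*$ instead. The map $\Phi$ processes the empty word and then folds along a line of slope $1$ lying below the whole image of $K$. This last fold gives (i) for both orders of the pair.

We will use the following fact twice:
\begin{equation}\label{eq:safe}
\text{a point on or below $\ell_\omega$ with $x<x_{\omega d}$ is not moved while $\omega d$ is processed.}
\end{equation}
Indeed, the point is below $\ell_{\omega d}$. This is clear if $y\ge y_{\omega d}$, and it holds for $y<y_{\omega d}$ because $\ell_{\omega d}>\ell_\omega$ there. The same argument applies inductively to all descendants and to the lines $\ell^*$.

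\emph{Step 3: the path of a point.} Let $z=(x,y)$ with $0\le x<1$ and $1\le y\le2$. Let $\omega_i$ be the word formed by the first $i$ digits of $x$ in base $D$, and assume $y_{\omega_J}>2$. Then $z$ is below $\ell_{\omega_0}$ and strictly above $\ell_{\omega_J}$. Let $j=j(z)\geq1$ be the first index for which $z$ is strictly above $\ell_{\omega_j}$. Comparing $z$ with $\ell_{\omega_{j-1}}$ and $\ell_{\omega_j}$ gives
\begin{equation}\label{eq:level}
y_{\omega_j}\le y<y_{\omega_j}+s,\qquad\text{and hence}\qquad j>1/s-1 .
\end{equation}
By \eqref{eq:safe}, the first fold that moves $z$ is the fold along $\ell_{\omega_j}$. By \eqref{eq:plane}, it puts $z$ on $S_{\omega_j}$.

Now suppose that $\omega$ has length less than $J$ and that, just after the fold along $\ell_\omega$, a point lies on $S_\omega$. Write its parameter as $(d+r)/D$ with $d$ a digit and $0\le r<1$. By \eqref{eq:safe}, it does not move before the fold along $\ell_{\omega d}$. By \eqref{eq:plane}, this fold sends it to the point of $S_{\omega d}$ with parameter $\gamma'r<1-1/D$. Thus, the digit following $d$ is not $D-1$.

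Consequently, $z$ descends to the segment of a word $\Omega(z)$ of length $J$ such that
\begin{equation}\label{eq:word}
\text{$\Omega(z)$ begins with $\omega_j$ and has no digit $D-1$ after position $j+1$.}
\end{equation}
Let $r(z)$ be its parameter on $S_{\Omega(z)}$. Neither $\Omega(z)$ nor $r(z)$ depends on $q^*$. For fixed $y$, the function $x\mapsto r(z)$ is piecewise affine with finitely many pieces and nonzero slopes, so it has finitely many zeros. If $r(z)>0$, the fold along $\ell^*_{\Omega(z)}$ increases $y$ by an amount that tends to infinity as $q^*\to0$.

\emph{Step 4: the set $K'$.} Let $K'$ consist of the points for which
\begin{enumerate}
\item[(1)] $y_{\omega_J}>2$;
\item[(2)] every $\kappa$ consecutive digits of $\omega_J$ include $D-1$;
\item[(3)] the fold along $\ell^*_{\Omega(z)}$ takes the point into the region $y>(J+1)s$.
\end{enumerate}
If $x$ is uniform on $[0,1)$, its digits are independent and uniform. Then $y_{\omega_J}$ has mean at least $5/2$ and variance at most $s^2J$, and (2) fails with probability at most $J(1-1/D)^\kappa$. So the probability that (1) or (2) fails tends to $0$ with $s$. If $\theta$ is uniform on $[0,1/2)$, the shifted height of any point of $K$ has density at most $2$ on $[0,1)$. By Fubini's theorem, for every small $s$ there is a $\theta$ such that (1), (2), and $r(z)>0$ hold outside a set of measure less than $\eps/2$. A sufficiently small $q^*$ then gives $\mu(K\setminus K')<\eps$.

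\emph{Step 5: property (ii).} Let $z,z'\in K'$. Suppose that $\Omega(z)\neq\Omega(z')$ and that $\Omega(z)$ is processed first. Just before the fold along $\ell^*_{\Omega(z')}$, both points are on the front. The first has $y>(J+1)s$, and the second has $y<(J+1)s$. By Step~1, their final images in the plane differ. These images lie on a line of slope $1$, so they differ in both coordinates.

Thus, if the images agree in either coordinate, they agree in both, and $\Omega(z)=\Omega(z')$. Let $i_0$ be the last position of the digit $D-1$ in this word, or $0$ if there is none. By (2) and \eqref{eq:word}, we have $j(z)-\kappa<i_0\le j(z)+1$, and likewise for $z'$. Hence, $|j(z)-j(z')|\le\kappa$. Now \eqref{eq:level} and \eqref{eq:word} yield
\[
|y-y'|\le(\kappa+1)s,\qquad|x-x'|\le D^{1-1/s}.
\]
The displacements differ by $(x'-x)a+(y'-y)u$, and both bounds tend to $0$ with $s$.
\end{proof}

\subsection{Encoding and Decoding}

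Repeated merging stores the whole input in a single real component.

\begin{lemma}[Encoder]\label{lem:encoder}
Assume (A) or (B). Let $\mu$ be a finite Borel measure on a compact set $K\subset X$, let $K_1,\ldots,K_r\subset K$ be disjoint compact sets, and let $\eps>0$. There are an attainable $\Phi:K\to X$, a functional $\chi$, and compact sets $K_k'\subset K_k$ such that $\sum_k\mu(K_k\setminus K'_k)<\eps$ and the sets $\chi(\Phi(K_k'))$ are pairwise disjoint.
\end{lemma}

\begin{proof}
We first find a basis $\alpha_1,\ldots,\alpha_d$ of $X^*$ such that, for each $i<d$, the pair $(\alpha_i,\alpha_j)$ is mergeable for some $j>i$.

Under (A), choose $\alpha_d$ with $\alpha_d(v)\ne\alpha_d(v')$. By Lemmas~\ref{lem:basic}(c) and~\ref{lem:two}, $(\alpha,\alpha_d)$ is mergeable for all $\alpha$ near $\lambda$. Complete the basis with such functionals.

Under (B), put $\gamma=\lambda(Qv)$. Acting on $(\lambda,v)$ by $P-qQ\in G$ shows that Lemma~\ref{lem:one} applies with
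\[
\alpha=\lambda P,\qquad\beta=\lambda Q,\qquad a=Pv/(1-\gamma),\qquad u=Qv/\gamma .
\]
By Lemma~\ref{lem:basic}(c), the same holds for all functionals near $\lambda$. Thus, every $\alpha\in X^*P$ near $\lambda P$ and every $\beta\in X^*Q$ near $\lambda Q$ are mergeable in both orders. Choose bases of $X^*P$ and $X^*Q$ in these neighborhoods, and list their union so that the last two places hold one element of each.

Let $R_i=(\alpha_i,\ldots,\alpha_d)$. Suppose that $\Phi$ is attainable and the compact sets $R_i\Phi(K_k)$ have mutual distances at least $\delta>0$. This holds for $i=1$ and $\Phi=I$. Apply Definition~\ref{def:merge} to $(\alpha_i,\alpha_j)$ and the image of $\mu$ on $\Phi(K)$, with an accuracy $\eps'<\min\{\eps/d,\delta/\|R_i\|\}$. We obtain a map $\Psi$ and a set $K'$. By inner regularity, we may shrink the $K_k$ to compact subsets of $\Phi^{-1}(K')$, losing measure less than $\eps/d$.

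Let $z\in\Phi(K_k)$ and $z'\in\Phi(K_l)$ satisfy $R_{i+1}\Psi z=R_{i+1}\Psi z'$. Then (i) gives $R_i\Psi z=R_i\Psi z'$, and (ii) gives $|R_iz-R_iz'|<\delta$. Hence, $k=l$. So the sets $R_{i+1}\Psi\Phi(K_k)$ are disjoint. After $d-1$ steps, we take $\chi=\alpha_d$.
\end{proof}

The decoder needs neither (A) nor (B). It rests on the following property of admissible pairs.

\begin{lemma}[Positive Spanning]\label{lem:span}
Let $d\ge2$ and $\xi\in X\setminus\{0\}$. There are finitely many admissible pairs $(\lambda_j,v_j)$ with $\lambda_j(\xi)>0$ such that every element of $X/\R\xi$ is a nonnegative combination of the $v_j$.
\end{lemma}

\begin{proof}
Otherwise, there is a functional $\zeta\ne0$ with $\zeta(\xi)=0$ such that $\zeta(v)\ge0$ for all admissible pairs with $\lambda(\xi)>0$. Since $-I\in G$, we get $\lambda(\xi)\zeta(v)\ge0$ for all admissible pairs. For $g\in G$,
\[
\sum_k\pi_k(g\xi)\,\zeta(g^{-1}e_k)=\zeta(\xi)=0,
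\]
so every term vanishes. Given $k$, use \eqref{eq:riesz} to choose $W$ with $\pi_k(W\xi)\ne0$. For small $t\neq0$, we have $\pi_k(e^{tW}\xi)\ne0$ and therefore $\zeta(e^{-tW}e_k)=0$. Letting $t\to0$ gives $\zeta(e_k)=0$ for all $k$, a contradiction.
\end{proof}

\begin{lemma}[Decoder]\label{lem:decoder}
Let $d\ge2$, $\chi\in X^*$, and $\eps>0$. Given disjoint compact sets $C_1,\ldots,C_r\subset\R$ and points $a_1,\ldots,a_r\in X$, there is an attainable $\Psi:X\to X$ such that $|\Psi(z)-a_i|<\eps$ whenever $\chi(z)\in C_i$.
\end{lemma}

\begin{proof}
Cover the $C_i$ by finitely many disjoint compact intervals, each meeting only one $C_i$. Repeating targets, we may assume that the $C_i$ are intervals. After perturbing, translating, and relabeling the targets, we may also assume $0<\pi_0(a_1)<\cdots<\pi_0(a_r)$. We will reach these targets exactly.

\emph{Step 1: sending $C_i$ to any prescribed point $t_ie_1$.} For every functional $\lambda$, the map $z\mapsto\lambda(z)e_1$ is attainable. Indeed, apply $W$ with $\pi_1W=\lambda$, make the other components constant by folds with low thresholds, and translate. We start with this map for $\lambda=\chi$.

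By Lemma~\ref{lem:span}, there is an admissible pair $(\lambda,v)$ with $\lambda(e_1)=1$ and $v\notin\R e_1$. Follow its fold by $z\mapsto\lambda'(z)e_1$, where $\lambda'(e_1)=1$ and $\lambda'(v)=b$. On the line $\R e_1$, this gives
\[
t\mapsto t-b(t-c)_+,\qquad b,c\in\R\text{ arbitrary}.
\]
Translate the intervals so that they lie above all the $t_i$. One such map collapses the highest interval to a point, and a second sends this point to its $t_i$. Neither moves the rest of the data. Repeat with the remaining intervals.

\emph{Step 2: steering a distant point.} A \emph{move} replaces $z$ by $z-tv$, where $(\lambda,v)$ is admissible, $t\ge0$, and $\lambda(z-tv)>0$. It is performed by a fold with positive threshold, which fixes a neighborhood of $0$. Moves commute with positive scaling. With the pairs of Lemma~\ref{lem:span}, every small element of $X/\R\xi$ is a combination of the $v_j$ with small nonnegative coefficients, and $\lambda_j>0$ near $\xi$. Hence, moves lead from the ray through $\xi$ to every nearby ray, and from every nearby ray to the ray through $\xi$. The sphere of $X$ is connected, so finitely many moves take $e_1$ to $ce_0$ for some $c>0$.

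Scaled by $t$, these moves take $te_1$ to $tce_0$. Next, write $-a_i$ modulo $\R e_0$ as a nonnegative combination of the $v_j$ for $\xi=e_0$. For large $t$, this gives further moves that end at $a_i+t'e_0$ with $t'>0$. All thresholds used so far tend to infinity with $t$, so these folds fix any prescribed bounded set once $t$ is large. Finally, the fold of $(\pi_0,e_0)$ with threshold $\pi_0(a_i)$ puts the point on $a_i$. It fixes $a_1,\ldots,a_{i-1}$ and the line $\R e_1$.

Choose $t_r,t_{r-1},\ldots,t_1$ in this order, so large that the $i$th sequence of folds takes $t_ie_1$ to $a_i$ and fixes $a_1,\ldots,a_{i-1},t_{i+1}e_1,\ldots,t_re_1$. Applying Step~1 and then these sequences for $i=1,\ldots,r$ gives $\Psi$.
\end{proof}

\section{Minimum Width Theorem for Hypercomplex-Valued Networks}\label{sec:main}

Fix $1\le p<\infty$. Let $w_{\min}(N,m)$ be the least $M$ such that the networks of width $M$ are dense in $L^p(K,\HH^m)$ for every compact set $K\subset\HH^N$. Before stating the theorem, we identify the exceptional algebras.

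\begin{definition}[Euclidean Pair]
The pair $(\HH,\mathcal E)$ is Euclidean if $\HH$ is isomorphic to the real numbers, complex numbers, quaternions, or octonions, and the elements of $\mathcal E$ are mutually orthogonal for the standard inner product.
\end{definition}

The associated norm satisfies $\|wx\|=\|w\|\,\|x\|$. The next lemma is a maximum principle in integrated form: a chain of single neurons cannot be small on most of a ball and large on most of a surrounding shell, unless it is affine on a large part of the ball.

\begin{lemma}[Obstruction for Euclidean Pairs]\label{lem:obstruction}
Let $(\HH,\mathcal E)$ be Euclidean and $f(z)=\|z\|^2\,1_{\HH}$. There is $c>0$ such that every network $\NN:\HH\to\HH$ of width one satisfies
\[
\int_{\|z\|\le7}\|\NN(z)-f(z)\|\,dz\ge c .
\]
\end{lemma}

\begin{proof}
Since the basis is orthogonal, $\rho$ is a composition of nearest-point projections onto half-spaces. If no weight vanishes, all the $A_i$ are similarities. Moving them to the left, we obtain
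\[
\NN=A\circ\Pi_t\circ\cdots\circ\Pi_1,
\]
where $A$ is affine and $\Pi_i$ is the nearest-point projection onto $H_i=\{z:\langle\nu_i,z\rangle\le c_i\}$, with $\|\nu_i\|=1$. If a weight vanishes, $\NN$ is constant and has this form with $t=0$. Let
\[
\varrho_l=\max_z\,\min\big\{1-\|z\|,\ c_1-\langle\nu_1,z\rangle,\ \ldots,\ c_l-\langle\nu_l,z\rangle\big\}.
\]
When positive, $\varrho_l$ is the largest radius of a ball contained in both the unit ball and $H_1\cap\cdots\cap H_l$. Note that $\varrho_0=1$.

If $\varrho_t\ge1/2$, then $\NN$ is affine on a ball of radius $1/2$ inside the unit ball. The $L^1$ distance from $f$ to the affine maps on such a ball is positive and does not depend on its center. This settles the first case.

Otherwise, let $l$ be the first index with $\varrho_l<1/2$. Inserting before $\Pi_l$ the projection onto a larger parallel half-space does not change $\NN$. By continuity in $c_l$, we may therefore assume $\varrho_l=1/2$. Then $C=H_1\cap\cdots\cap H_l$ contains a ball of radius $1/2$ whose center $z_0$ has $\|z_0\|\le1/2$. Taking $z=0$ in the definition of $\varrho_l$ shows that $c_i\le1/2$ for some $i\le l$. So $C$ is disjoint from the cap $\Gamma=\{\|z\|\le1,\ \langle\nu_i,z\rangle>1/2\}$, whose volume depends only on $n$.

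Partition $\HH$ into the polyhedra $U_i=(H_1\cap\cdots\cap H_{i-1})\setminus H_i$, for $i\le l$, and $U_{l+1}=C$. Define a vector field by $\nu=\nu_i$ on $U_i$ for $i\le l$, and $\nu=0$ on $C$. It has three properties.

First, $\NN$ is locally constant in the direction $\nu$ in the interior of each $U_i$. Indeed, the first $i-1$ projections fix $U_i$, and $\Pi_i$ collapses that direction. Second, $\langle\nu(z),z-z_0\rangle\ge1/2$ for $z\notin C$, because each $H_i$ contains the ball around $z_0$. Third,
\begin{equation}\label{eq:div}
\int\langle\nu,\nabla\psi\rangle\,dz\le0\qquad\text{for every compactly supported Lipschitz }\psi\ge0 .
\end{equation}
To see this, apply the divergence theorem on each polyhedron with nonempty interior. A common face of $U_i$ and $U_j$, with $i<j$, lies in $\partial H_i$, and $\nu_i$ is its unit normal pointing into $U_i$. The face contributes the integral of $\psi\,(\langle\nu|_{U_j},\nu_i\rangle-1)$, which is nonpositive.

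Put $r=\|z-z_0\|$, $\phi=\min\{r,(6-r)_+\}$, and $u=(2-\|\NN\|)_+$. The first property gives $\langle\nu,\nabla u\rangle=0$ almost everywhere, so \eqref{eq:div} with $\psi=u\phi$ becomes $\int u\langle\nu,\nabla\phi\rangle\le0$. By the second property, $\langle\nu,\nabla\phi\rangle$ is nonnegative for $r<3$ and at least $1/3$ on $\Gamma$. It is at least $-1$ for $3<r<6$ and vanishes for $r>6$. Hence,
\[
\frac13\int_\Gamma u\,dz\le\int_{3<r<6}u\,dz .
\]
Let $E=\|\NN-f\|$. We have $u\ge1-E$ on $\Gamma$. On the shell $3<r<6$, we have $2<\|z\|<7$ and so $u\le E$. Therefore, $\int_{\|z\|\le7}E\,dz\ge\operatorname{vol}(\Gamma)/3$.
\end{proof}

An algebra is \emph{alternative} if $x(xy)=(xx)y$ and $(yx)x=y(xx)$ for all $x$ and $y$. We use the following classical facts about finite-dimensional real alternative algebras with identity \cite[Chapter III]{Schafer}. Any two elements generate an associative subalgebra (Artin). If $0$ and $1$ are the only idempotents, the non-invertible elements form an ideal, and the quotient is a division algebra. Finally, the only such division algebras are the real numbers, complex numbers, quaternions, and octonions (Frobenius and Zorn).

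\begin{lemma}[Trichotomy for Alternative Algebras]\label{lem:algebra}
Let $\HH$ be alternative and $M=1$. Then (A) holds, or (B) holds, or $(\HH,\mathcal E)$ is Euclidean.
\end{lemma}

\begin{proof}
By Artin's theorem, every polynomial in $L_w$ is a left multiplication. So every invertible $L_w$ belongs to $G$. Assume that (A) and (B) both fail. Each functional $\lambda$ that occurs in an admissible pair then has a unique direction $v(\lambda)$.

By non-degeneracy, the equation $\lambda=\pi_kL_w$ has a unique solution $w=w_k(\lambda)$, which is linear in $\lambda$. On the dense open set $O_k\ni\pi_k$ where this $L_w$ is invertible,
\begin{equation}\label{eq:v}
v(\lambda)=L_{w_k(\lambda)}^{-1}e_k .
\end{equation}

\emph{Step 1: the only idempotents are $0$ and $1$.} Suppose that $e$ is another idempotent. Then $Q=L_e$ and $P=I-Q$ are nonzero projections, and $P+tQ\in G$ for $t\ne0$. Since (B) fails, the function $\gamma(\lambda)=\lambda(Qv(\lambda))$ avoids $(0,1)$.

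Let $Y\in\mathfrak g$. Conjugation by $P+tQ$ preserves $\mathfrak g$, so $\mathfrak g$ contains $PYQ$ and $QYP$. If $Z$ is either of these, then $Z^2=ZQZ=0$ and $I+tZ\in G$. Thus,
\[
\gamma\big(\lambda(I+tZ)\big)=\gamma(\lambda)+t\,\lambda\big([Z,Q]v(\lambda)\big),\qquad t\in\R .
\]
An affine function avoiding $(0,1)$ is constant. Since $[Y,Q]=[PYQ+QYP,Q]$, we get $\lambda([Y,Q]v(\lambda))=0$ for every admissible pair. This says that $\gamma(\lambda e^{tY})$ is constant in $t$.

The functionals $\pi_ke^{L_w}$ cover a neighborhood of $\pi_k$, so $\gamma$ is constant near $\pi_k$. By \eqref{eq:v}, it is rational on $O_k$, and hence constant on $O_k$. The sets $O_k$ have a common point, so the numbers $\gamma(\pi_k)=\pi_k(Qe_k)$ are all equal. Their value is $\operatorname{tr}(Q)/n\in(0,1)$, a contradiction.

\emph{Step 2: the pair is Euclidean.} By Step~1, the non-invertible elements form an ideal $\mathcal J$, and $\HH/\mathcal J$ is one of the four division algebras. Pull back its inner product to a semidefinite form on $\HH$. It satisfies $\langle wx,wy\rangle=\|w\|^2\langle x,y\rangle$.

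Let $\lambda\in\bigcap_kO_k$. By \eqref{eq:v}, $e_k=w_k(\lambda)v(\lambda)$ for every $k$, with $w_k(\lambda)$ invertible. Some $e_k$ lies outside $\mathcal J$, so $v(\lambda)$ and all the $e_k$ do. Moreover,
\[
\frac{\langle v(\lambda),x\rangle}{\|v(\lambda)\|^2}=\frac{\langle e_k,w_k(\lambda)x\rangle}{\|e_k\|^2},\qquad x\in\HH .
\]
The left side does not depend on $k$, and the right side is bilinear in $(\lambda,x)$. By density, there is a single linear map $T:\HH\to\HH$ such that the right side equals $\lambda(Tx)$ for all $k$, $\lambda$, and $x$. That is,
\[
\pi_k\big(w\,T(x)\big)=\frac{\langle e_k,wx\rangle}{\|e_k\|^2}\qquad\text{for all }k,w,x .
\]
Taking $w=1$ gives $T(x)=\sum_k\langle e_k,x\rangle e_k/\|e_k\|^2$. The last display then reads $wT(x)=T(wx)$, so $T$ is right multiplication by $a=T(1)$.

The formula for $T$ shows that it vanishes on $\mathcal J$ and induces a symmetric operator of trace $n$ on $\HH/\mathcal J$. Hence, $a\notin\mathcal J$. So $a$ is invertible, $T$ is injective, and $\mathcal J=0$. In a normed division algebra, the adjoint of right multiplication by $a$ is right multiplication by $\bar a$. Therefore, $a$ is real, and the trace gives $T=I$. Thus, $\pi_k(x)=\langle e_k,x\rangle/\|e_k\|^2$, and the basis is orthogonal.
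\end{proof}

We can now state the main result.

\begin{theorem}[Minimum Width]\label{thm:main}
Let $\HH$ be a hypercomplex algebra that is non-degenerate with respect to $\mathcal E$, and let $1\le p<\infty$. For networks with the split ReLU activation function, the following hold.
\begin{enumerate}
\item[(a)] If $\max\{N,m\}\ge2$, then $w_{\min}(N,m)=\max\{N,m\}$.
\item[(b)] If $\HH$ is alternative, then $w_{\min}(1,1)=2$ when $(\HH,\mathcal E)$ is Euclidean, and $w_{\min}(1,1)=1$ otherwise.
\item[(c)] In general, $w_{\min}(1,1)\le2$, and $w_{\min}(1,1)=1$ if (A) or (B) holds for $M=1$.
\end{enumerate}
The upper bounds remain valid in $L^p(\mu)$ for every finite Borel measure $\mu$ with compact support.
\end{theorem}

\begin{proof}
We first show that width $M\ge\max\{N,m\}$ suffices whenever (A) or (B) holds. Identify $\HH^N$ and $\HH^m$ with the first entries of $X=\HH^M$. A network on $X$ yields one from $\HH^N$ to $\HH^m$ by deleting inputs of the first layer and outputs of the last.

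Let $\mu$ be a finite Borel measure on a compact set $K\subset\HH^N$, and let $\eps>0$. It is enough to approximate a Borel function $f$ with finitely many values $a_1,\ldots,a_r$, all with components in some interval $[-R,R]$. Choose compact sets $K_i\subset f^{-1}(a_i)$ that cover $K$ up to measure $\eps$. Apply Lemma~\ref{lem:encoder}, and then Lemma~\ref{lem:decoder} with $C_i=\chi(\Phi(K_i'))$. Finally, clip every component to $[-R,R]$ by folds. The resulting attainable map is within $\eps$ of $f$ outside a set of measure at most $2\eps$, and within $2R\sqrt d$ of $f$ everywhere on $K$. Letting $\eps\to0$ proves density.

By Remark~\ref{rem:row}, condition (A) holds for all $M\ge2$. This proves (c) and the upper bound in (a). A network of width $M$ is also a real network of width $nM$ from $\R^{nN}$ to $\R^{nm}$. So Theorem~\ref{thm:real} in the appendix gives the lower bound in (a). Part (b) follows from (c) and Lemmas~\ref{lem:obstruction} and~\ref{lem:algebra}, because $L^p$ convergence on a ball implies $L^1$ convergence.
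\end{proof}

For $n\geq2$, the exceptions are caused by the algebra and the ReLU together. They disappear under an arbitrarily small leak.

\begin{corollary}\label{cor:leaky}
Replace the ReLU by $t\mapsto\max\{t,\sigma t\}$ with $0<\sigma<1$. On every non-degenerate hypercomplex algebra of dimension $n\ge2$, the minimum width is $\max\{N,m\}$ for all $N$ and $m$.
\end{corollary}

\begin{proof}
Large biases still let the activation act on one component alone, and its iterates converge to the ReLU. So Lemma~\ref{lem:basic} holds, and with it the proof of the upper bound under (A). A very negative bias in the $k$th component shows that the map $D_k$, which multiplies this component by $\sigma$, is attainable. So is $D_0^{-1}=\sigma^{-1}D_1\cdots D_{d-1}$. Hence, $\mathfrak g$ is invariant under conjugation by $D_0$.

Choose a weight map $W$ with $\pi_1(We_0)\ne0$, and let $E_0z=\pi_0(z)e_0$. Then $Y=(I-E_0)WE_0$ is the component of $W$ in an eigenspace of this conjugation, so $Y\in\mathfrak g$. Remark~\ref{rem:row} gives (A). The lower bound again follows from Theorem~\ref{thm:real}.
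\end{proof}

\begin{remark}
Lemma~\ref{lem:obstruction} uses only that the hidden weights are similarities. It also shows that real ReLU networks on $\R^n$ with orthogonal $n\times n$ hidden weight matrices and an arbitrary affine output layer are not universal in $L^p$, for any $n$.
\end{remark}

\section{Examples}\label{sec:examples}

We now evaluate $w_{\min}(1,1)$ for algebras used in the literature, including all the hypercomplex algebras of dimension two considered in \cite{Valle}.

\subsection{Two-Dimensional Algebras}

The complex numbers with the basis $\{1,\ii\}$ form a Euclidean pair and need two neurons per layer. With the basis $e_0=1$, $e_1=1+\ii$, one neuron suffices. Indeed, $\pi_1L_w=\pi_0$ for $w=-1+\ii$, so $\pi_0$ has the two directions $e_0=1$ and $w^{-1}e_1=-\ii$.

The dual numbers, with $\ii^2=0$, are degenerate with respect to $\{1,\ii\}$. No width suffices in that basis, because the real part of the output depends only on the real part of the input. Valle et al.\ observed that the basis $e_0=1+\ii$, $e_1=1-\ii$ removes the degeneracy \cite{Valle}. In this basis, $\pi_1L_w=\pi_0$ for $w=-1-2\ii$, and $\pi_0$ has the two directions $1+\ii$ and $-1+3\ii$. Thus, the change of basis lowers the minimum width from infinity to one, below that of the usual complex-valued networks.

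For the hyperbolic numbers, with $\ii^2=1$ and the basis $\{1,\ii\}$, the idempotent $e=(1-\ii)/2$ gives $\pi_0(L_ee_0)=1/2$. So (B) holds, and one neuron suffices.

\subsection{Algebras of Dimension Four and Higher}

In their standard bases, all the algebras below are non-degenerate, because the matrices of their bilinear forms are signed permutation matrices. The quaternions and octonions need two neurons. The tessarines are associative and have zero divisors, so they need one. The same holds for the Clifford algebra of every non-degenerate real quadratic form, apart from the real numbers, complex numbers, and quaternions.

The hyperbolic quaternions are not alternative. Their units anticommute and satisfy $\ii^2=\jj^2=\kk^2=1$, $\ii\jj=\kk$, $\jj\kk=\ii$, and $\kk\ii=\jj$. Since $L_{\ii}^4=I$, we have $L_{\ii}\in G$, and so
\[
Y=L_{\jj}+L_{\ii}L_{\jj}L_{\ii}^{-1}\in\mathfrak g .
\]
This map sends $1,\ii,\jj,\kk$ to $2\jj,0,0,2\ii$. Remark~\ref{rem:row} applies with $k=0$, and one neuron suffices.

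Finally, consider the standard Cayley--Dickson algebra of dimension $n\ge16$, which is not alternative \cite{SchaferCD}. Its basis satisfies $e_ie_k=\pm e_{i\oplus k}$, where $\oplus$ is bitwise addition, and $L_{e_i}$ is skew-symmetric with square $-I$ for $i\ge1$. Some symmetric matrix
\[
S=L_{e_i}L_{e_j}+L_{e_j}L_{e_i},\qquad1\le i<j,
\]
is nonzero. Otherwise, $L_w^2=L_{w^2}$ for all $w$, and conjugation would give the other alternative law as well.

For $t\ge0$, the map $e^{-tL_w^2}$ is a limit of powers of products $(I-\delta L_w)(I+\delta L_w)$, so it is attainable. For $w=e_i\pm e_j$, we have $L_w^2=-2I\pm S$. Hence, $S\in\mathfrak g$. Choose $k$ with $Se_k\ne0$. The $k$th rows and columns of both $S$ and $L_{e_{i\oplus j}}$ have their only nonzero entry in position $k\oplus i\oplus j$. One matrix is symmetric and the other is skew-symmetric. So a linear combination has zero $k$th row and nonzero $k$th column, and Remark~\ref{rem:row} applies. Along the Cayley--Dickson sequence $n=1,2,4,8,16,32,\ldots$, the minimum widths are therefore
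\[
2,\ 2,\ 2,\ 2,\ 1,\ 1,\ \ldots
\]

\section{Concluding Remarks}\label{sec:conclusion}

Theorem~\ref{thm:main} shows that a deep hypercomplex-valued network can use every component of its neurons. Once $\max\{N,m\}\geq2$, it is universal with the same number of real units per layer as an unconstrained real network, although it has $n$ times fewer real weights per layer. At width one, non-degeneracy no longer decides the matter. Among alternative algebras, universality fails precisely when the norm is multiplicative and the basis is orthogonal, so that every fold is an orthogonal projection.

One case is not completely classified. For a non-alternative algebra and $N=m=1$, we have shown that the minimum width is one or two and have given two sufficient conditions for it to be one. We do not know whether any such algebra needs two neurons. Also, our constructions use very deep networks, and we make no claim about approximation rates, training, or the minimum width for the uniform norm.

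\appendix
\section{Some Width Theorems from the Literature}\label{sec:literature}

\subsection{Real-Valued Networks}

Only the lower bound $\max\{N,m\}$ in the following theorem is used above. Its ReLU part is the case $\HH=\R$ of Theorem~\ref{thm:main}.

\begin{theorem}[Cai \cite{Cai}; Kim, Min, and Park \cite{Kim}]\label{thm:real}
Let $1\le p<\infty$. Real networks of width $M$ with the leaky ReLU or the ReLU activation function are dense in $L^p([0,1]^N,\R^m)$ if and only if $M\ge\max\{N,m,2\}$.
\end{theorem}

The domain and the norm both matter. On all of $\R^N$, the minimum width of ReLU networks in $L^p$ is $\max\{N+1,m\}$ \cite{Park}. For uniform approximation on compact sets, it lies between $N+1$ and $N+m$ \cite{Hanin}. Chu and Weinkove recently showed that it equals $N+m$ for $N\in\{2,3,4,7,8\}$ and $m\le N$ \cite{Chu}. The lower bound $N+1$, applied in real dimension $nN$, shows that hypercomplex-valued ReLU networks of width $N$ are never universal in the uniform norm.

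\subsection{Networks on Other Number Systems}

Geuchen, Jahn, and Matt consider continuous complex activation functions with a nonzero real derivative at some point \cite{Geuchen}. They prove that width $2N+2m+5$ is universal in the uniform norm if and only if the activation function is neither holomorphic, nor antiholomorphic, nor real-affine. They lower the width to $N+m+1$ for a class containing the split ReLU. Outside real algebras, Kiss and P\'al determined the minimum width of $p$-adic networks with an analogue of the ReLU \cite{Kiss}.

\end{document}
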